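# Counting the Gaussians in an Infinite-Width Rainbow

Claude

*Autonomous unpublished manuscript*

## Abstract

Rainbow networks describe a trained deep network with one weight distribution per layer. How simple can these distributions be? Guth, Ménard, Rochette and Mallat found that a single Gaussian fits some trained networks but not others, and suggested Gaussian mixtures. We determine how many components can be needed. We consider infinite-width networks with trace-class covariances, whose cost is the product of the Frobenius norms of their layers. Our target is an explicit one-hidden-layer ReLU network of polynomial size on $[-1,1]^d$, to be approximated uniformly with a constant error. With $K\le d$ Gaussians per layer and unrestricted depth, the optimal cost of a ReLU rainbow network is $d^{\Theta(\sqrt{d/K})}$ as long as $\sqrt{d/K}\le\log d/\log\log d$. For smaller $K$, the exponent is of order $\log d$, up to a factor $\log\log d$. A polynomial cost thus requires $\Omega(d)$ components, even if all means and covariances are optimized for the target. We also prove a mean-square lower bound at bounded depth and low dimension. If Frobenius norms are replaced by operator norms, the obstruction disappears: two Gaussian layers then approximate every Lipschitz function with values in $[0,1]$ at polynomial cost.

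## 1 Introduction

A wide trained network has many weights, but much of their variability is sampling noise. The rainbow model of Guth et al. (2024) separates this noise from what has been learned. After a rotation, the neurons of layer $j$ are modeled as independent samples of a distribution $\pi_j$. At infinite width, the network is determined by $\pi_1,\dots,\pi_J$ and its output weights.

With arbitrary distributions, the model can represent any network. It becomes an economical description when the $\pi_j$ are simple, and in particular when they are Gaussian. Guth et al. validated the Gaussian model for scattering networks on CIFAR-10, and found that it fails on ImageNet at practical widths. They suggested two remedies: larger widths and Gaussian mixtures. They also asked how the weight covariances constrain the functions that the model can represent.

In this paper, we measure how far these remedies can go. We let the width be infinite, allow $K$ Gaussians per layer, and choose all parameters with full knowledge of the target. A single Gaussian can concentrate on any given neuron, so the usual lower bounds for random features do not apply. The obstruction is geometric. A ReLU neuron is singular along a hyperplane. In whitened coordinates, a Gaussian layer of bounded norm is singular, at precision $\epsilon$, near only polynomially many points. Elsewhere, it is locally close to a polynomial of degree $O(\log(1/\epsilon))$. Its compositions therefore cannot cheaply oscillate along many directions at once.

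Our contributions are the following. They concern infinite-width networks and, except for the last, the product $M$ of their Frobenius norms.

- We prove that uniformly approximating an explicit shallow network in dimension $d$ with $M\le d^a$ requires $K=\Omega(d/a^2)$ Gaussians per layer, for fixed $a$ and large $d$. This holds at every depth and for every 1-Lipschitz non-linearity vanishing at zero.
- We give matching ReLU constructions. They determine the trade-off between cost, depth and number of components, up to constants in the exponent, for costs up to $d^{\log d/\log\log d}$. A cost $d^{O(\log d)}$ suffices for every shallow ReLU network of polynomial size and weights, with one Gaussian per layer.
- We prove a curse of dimensionality in mean square, for shallow targets whose size is large compared with the dimension and with the depth of the rainbow network.
- We show that no superpolynomial lower bound holds for such targets in terms of operator norms alone.

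Section 2 states and discusses the results. The appendices contain the proofs.

### 1.1 Related work

**Gaussian weight models.** Schröder et al. (2024) study the test error of Gaussian rainbow features with prescribed covariances. Dubreuil et al. (2022) fit Gaussian mixtures to recurrent networks and find that some tasks call for several components. We are not aware of an earlier lower bound on the number of components of a deep rainbow network.

**Limits of fixed kernels.** Linear methods, random features and Gaussian process priors can be much less efficient than shallow networks (Barron, 1993; Yehudai and Shamir, 2019; E and Wojtowytsch, 2021; Giordano et al., 2022). These arguments fix the features or the prior and then select a hard target. Here the target comes first, and the kernel of every layer adapts to it.

**Norms and depth.** Products of Frobenius norms control generalization (Neyshabur et al., 2015; Golowich et al., 2018). Their infimum over arbitrary weight distributions is the neural Hilbert ladder complexity of Chen (2024). Depth separations are known in norm (Parkinson et al., 2024) and in width (Safran, 2026). Ren et al. (2026) use polynomial approximation to bound the power of constant-depth networks with controlled norms. The closest model is the Gaussian kernel ladder of Mohammadigohari and Sang (2026), which mixes Gaussian kernels of scalar features. They separate small depths at prescribed budgets. We instead restrict the number of components, allow each to have any rank, and obtain a superpolynomial bound which holds at all depths.

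**Tools.** Counting connected components of semialgebraic sets is a classical route to lower bounds (Ben-Or, 1983). Our count of grid boxes follows Vitushkin's method of variations (see Yomdin and Comte, 2004). We remove the dependence on depth with the multiplicativity of entropy numbers (Carl and Stephani, 1990), in the spirit of the bottleneck argument of Golowich et al. (2018). Extracting monomials from Gaussian features with Hermite polynomials is standard (Daniely et al., 2016).

## 2 Gaussian mixture rainbow networks

Section 2.1 defines the model. Section 2.2 gives lower and upper bounds on its cost, and Section 2.3 considers other measures of error and cost. The letters $c$ and $C$ without subscript denote positive absolute constants, which may change from line to line.

### 2.1 Networks and their cost

Inputs belong to $X=[-1,1]^d$, and $\|\cdot\|_\infty$ is the uniform norm on $X$. We include a bias by setting $\phi_0(x)=(1,x)/\sqrt{d+1}\in H_0=\mathbb R^{d+1}$. The non-linearity $\sigma$ is 1-Lipschitz, with $\sigma(0)=0$.

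**Definition 1.** *An infinite-width rainbow network of depth $J$ is given by probability distributions $\pi_j$ on $H_{j-1}$, where $H_j=L^2(\pi_j)$, and by $\theta\in H_J$. It computes*
$$\phi_j(x)=\big(\sigma(\langle w,\phi_{j-1}(x)\rangle)\big)_w\in H_j,\qquad f(x)=\langle\theta,\phi_J(x)\rangle .$$
*It is $K$-Gaussian if each $\pi_j$ is a mixture of at most $K$ Gaussian measures, with arbitrary means and possibly degenerate covariances. With $C_j=\mathbb E_{w\sim\pi_j}[ww^{\mathsf T}]$, its cost is*
$$M=\|\theta\|\prod_{j=1}^J(\operatorname{tr}C_j)^{1/2}.$$

A finite network corresponds to empirical distributions $\pi_j$, and its cost is at most the product of the Frobenius norms of its layers. These are the norms penalized by weight decay. A covariance estimated from $r$ neurons has $\operatorname{tr}C_j\le r\|C_j\|_{\rm op}$, so models fitted in this way have a finite cost.

**A shallow target.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and
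$$h_d(x)=\frac1d\sum_{i=1}^dT_d(x_i)^2 .$$
We define $f_d^\star$ by replacing $T_d^2$ with its piecewise linear interpolant on a grid of step $1/(16d^2)$. It is a one-hidden-layer ReLU network with $O(d^3)$ neurons and cost at most $d^C$. Since $T_d^2$ is $2d^2$-Lipschitz on $[-1,1]$, we have $\|f_d^\star-h_d\|_\infty\le1/16$.

### 2.2 Number of mixture components

Our main result bounds the cost of approximating $f_d^\star$ with few Gaussians.

**Theorem 1.** *Let $d$ be larger than an absolute constant, and $1\le K\le d$. If a $K$-Gaussian rainbow network of depth $J$ satisfies $\|f-f_d^\star\|_\infty\le1/8$, then*
$$\frac{\log M}{\log d}\ \ge\ c\,\min\Big\{\sqrt{\frac dK}+\frac d{KJ},\ \frac{\log d}{\log\log d}\Big\}\tag{1}$$
*and*
$$\log M\ \ge\ c\,\min\{d^{1/J},\ d/K\}.\tag{2}$$

Appendix A contains the proof. We cover the cube with $M^{O(Kj)}$ semialgebraic cells, on which the first $j$ layers are close to polynomials of degree $(C\log M)^j$. Each cell can isolate only a small fraction of the $(d-1)^d$ interior maxima of $h_d$. After $O(\log M/\log d)$ layers, the activations have so little entropy that the remaining layers can be treated as an arbitrary Lipschitz map.

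The next theorem shows that each term of these bounds corresponds to a construction.

**Theorem 2.** *Let $\sigma$ be the ReLU, $d\ge2$, $1\le K\le d$ and $J\ge1$. The following approximations are achieved with centered Gaussians of finite rank.*

*(a) A $K$-Gaussian network of depth at most $J$ satisfies $\|f-f_d^\star\|_\infty\le1/8$ and*
$$\frac{\log M}{\log d}\le C\Big(\sqrt{\frac dK}+\frac d{KJ}\Big).$$

*(b) A 1-Gaussian network of depth $J$ satisfies $\|f-f_d^\star\|_\infty\le1/8$ and $\log M\le CJd^{1/J}\log(dJ)$.*

*(c) Let $h=\sum_{i\le m}a_i\sigma(t_i)$, where $\sum_i|a_i|\le1$ and the $t_i$ are affine functions with $\|t_i\|_\infty\le1$. For $0<\epsilon\le1/2$, a 1-Gaussian network of depth at most $C\log(1/\epsilon)$ satisfies $\|f-h\|_\infty\le\epsilon$ and $\log M\le C\log(1/\epsilon)\log(dm/\epsilon)$.*

The constructions are in Appendix B. In (a), each component of each layer handles about $d/(KJ)$ coordinates. Its result is stored at a small amplitude, which is amplified only once, at the output. In (b) and (c), successive layers multiply the degree of Chebyshev polynomials.

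**Unrestricted depth.** Let $M_K$ be the infimum of the costs of $K$-Gaussian ReLU networks, of any depth, which approximate $f_d^\star$ within $1/8$. The two theorems give
$$c\min\Big\{\sqrt{\frac dK},\frac{\log d}{\log\log d}\Big\}\ \le\ \frac{\log M_K}{\log d}\ \le\ C\min\Big\{\sqrt{\frac dK},\log d\Big\}.$$
For a large fixed $a$ and $d\to\infty$, a cost $d^a$ thus takes $\Theta(d/a)$ components with one hidden layer, and $\Theta(d/a^2)$ at the best depth. Depth reduces the number of components, but it remains linear in $d$. By (c), no shallow ReLU network of polynomial size and weights has a larger exponent for $K=1$, up to a factor $O(\log\log d)$.

**Fixed depth.** For fixed $J$ and $K$, (2) and (b) show that the optimal cost is $\exp(d^{1/J+o(1)})$. At depth $\lceil\log_2 2d\rceil$, every factor of $M$ in construction (b) is polynomial in $d$. By (2), this is impossible below depth $\Omega(\log d/\log\log d)$ when $K\le\sqrt d$.

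### 2.3 Mean-square error and operator norms

**Mean-square error.** The obstruction also appears on average over the data. Let $\mu$ be the uniform probability measure on $X$.

**Theorem 3.** *Let $n$ be larger than an absolute constant, and $Jd\le c\log n/\log\log n$. There is a one-hidden-layer ReLU network $f^\star$, with at most $Cdn^2$ neurons, cost at most $n^C$ and $1/6\le\|f^\star\|_{L^2(\mu)}\le4$, with the following property. For every $K$, every $K$-Gaussian rainbow network of depth at most $J$ with $\|f-f^\star\|_{L^2(\mu)}\le1/100$ has*
$$M\ge\frac c{KJ}\,n^{cd/(KJ)}.$$

The proof, in Appendix C, turns the cover into a partition and takes a random sum of triangle waves as the target. For fixed $J$ and $K$, the exponent is proportional to the dimension. The largest admissible $d$ gives $M\ge n^{\Omega(\log n/\log\log n)}$.

**Operator norms.** Guth et al. also allow cylindrical Gaussian weights, whose covariances are bounded but may have infinite trace. Their convergence proof involves the product of operator norms. This product cannot replace $M$ in our lower bounds.

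**Theorem 4.** *Let $h:X\to[0,1]$ be $\lambda$-Lipschitz, with $\lambda\ge1$, and let $0<\epsilon\le1$. There is a centered Gaussian ReLU rainbow network of depth 2, whose second layer may be cylindrical, such that $\|f-h\|_\infty\le\epsilon$ and*
$$\|\theta\|\,\|C_1\|_{\rm op}^{1/2}\,\|C_2\|_{\rm op}^{1/2}\le C\lambda^2d^{5/2}\epsilon^{-4}.$$

In the proof (Appendix D), the covariance $C_2$ stores the whole function $h$ as a multiplier. Polynomial bounds on operator norms thus say little about the complexity of a Gaussian rainbow network beyond its Lipschitz constant.

## 3 Conclusion

Gaussian mixtures enlarge the rainbow model, but a few components are not enough to represent all shallow networks at polynomial cost. For uniform approximation of our example, the number of components must be linear in the dimension, whatever the depth.

Several restrictions remain. The results concern infinite-width limits and worst-case targets, so they do not establish why the Gaussian model fails on ImageNet. The lower bounds require a finite trace, which excludes covariances that retain an identity component from initialization. The mean-square bound deteriorates with depth. Finally, a factor $\log\log d$ separates the upper and lower exponents when $K$ is small and the depth is unrestricted.

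## Appendix A. Proof of Theorem 1

We write $\|S\|_2$ for the Hilbert–Schmidt norm. A polynomial between Hilbert spaces is a finite sum of bounded multilinear maps evaluated on the diagonal. Appendix A.1 derives the theorem from five lemmas, which are proved in Appendices A.2 to A.6.

### A.1 Proof outline

**Normal form.** Dividing $\phi_j$ by $b_j=\prod_{i\le j}(\operatorname{tr}C_i)^{1/2}$ replaces $\sigma$ in layer $j$ by $\sigma_j(t)=\sigma(b_jt)/b_j$. We may thus assume that $\operatorname{tr}C_j=1$ and $\|\theta\|=M$.

Write $\pi_j=\sum_{k\le K}p_k\mathcal N(m_k,\Sigma_k)$ with all $p_k>0$, and define
$$S_{j-1}v=\big(\sqrt{p_k}\langle m_k,v\rangle,\ \sqrt{p_k}\,\Sigma_k^{1/2}v\big)_{k\le K},\qquad S_Jv=\langle\theta,v\rangle/M .$$
These operators have Hilbert–Schmidt norm 1. Set $\zeta_j=S_j\phi_j$, so that $f=M\zeta_J$.

Let $g$ be the standard Gaussian process on $H_{j-1}$, defined on a probability space $\Omega$. Thus $g(z)$ is linear in $z$ and has law $\mathcal N(0,\|z\|^2)$. The map $v\mapsto(\sqrt{p_k}\,v(m_k+\Sigma_k^{1/2}g))_k$ embeds $H_j$ isometrically in $L^2(\Omega)^K$. It sends $\phi_j$ to $\Phi_j(\zeta_{j-1})$, where
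$$\Phi_j\big((u_k,z_k)_k\big)=\big(\sigma_{jk}(u_k+g(z_k))\big)_k,\qquad \sigma_{jk}(t)=\sqrt{p_k}\,\sigma_j(t/\sqrt{p_k}).$$
Extend $S_j$ by zero on the orthogonal complement of $H_j$, and call $S_{jk}$ its $K$ blocks. Then $\zeta_j=F_j(\zeta_{j-1})$, with
$$F_j\big((u_k,z_k)_k\big)=\sum_{k\le K}F_{jk}(u_k,z_k),\qquad F_{jk}(u,z)=S_{jk}\,\sigma_{jk}(u+g(z)),\qquad\|S_{jk}\|_2\le1.\tag{3}$$
The maps $\Phi_j$, $F_j$ and $F_{jk}$ are 1-Lipschitz and vanish at zero. In particular, $\|\zeta_j\|\le1$ on $X$.

**One Gaussian.** We first study one term of (3) with $u$ fixed. Let $F(z)=S\,\sigma(g(z))$, where $z$ belongs to a Hilbert space, $\sigma$ is any 1-Lipschitz function, and $\|S\|_2\le1$. Let $B=\{\|z\|\le2\}$ and $0<\epsilon\le1/2$. The first lemma says that $F$ has few singular points.

**Lemma 1.** *There is a set $\mathcal Y\subset B$, with $0\in\mathcal Y$ and $|\mathcal Y|\le\epsilon^{-C}$, such that the following holds. For all $y\in B$, $\ell>0$ and $R\ge1$, some polynomial $P$ of degree at most $CR^2\log(1/\epsilon)$ satisfies $\|F(z)-P(z)\|\le\epsilon$ whenever*
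$$z\in B,\qquad\|z-y\|\le R\ell,\qquad\operatorname{dist}(z,\mathcal Y)\ge\ell .$$

The last condition involves $|\mathcal Y|$ inequalities. The next lemma certifies it with one inequality of low degree.

**Lemma 2.** *The ball $B$ is covered by at most $\epsilon^{-C}$ sets $U$, each defined by at most two non-strict polynomial inequalities, such that $\|F-P_U\|\le\epsilon$ on $U\cap B$ for a polynomial $P_U$. All degrees are at most $C\log(1/\epsilon)$.*

**Several layers.** These covers can be composed.

**Lemma 3.** *Let $1\le j\le J$ and $L=\log(2Kj/\epsilon)$. The cube $X$ is covered by at most $e^{CKjL}$ sets $A\subset\mathbb R^d$, each defined by at most $3Kj$ non-strict polynomial inequalities, such that $\|\zeta_j-P_A\|\le\epsilon$ on $A\cap X$ for a polynomial $P_A$. All degrees are at most $(CL)^j$.*

The degree grows with depth, but the entropy of the activations decreases.

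**Lemma 4.** *For $0<\tau\le1$, the set $\zeta_j(X)$ is covered by at most $(5/\tau)^{4j/\tau^2}$ balls of radius $\tau^j$.*

**Counting maxima.** The $d$ zeros of $T_d$ delimit $w=d-1$ closed intervals. Their products are $w^d$ boxes. Each box contains in its interior a *peak*, where $h_d=1$. A simple set on which $h_d$ stays large can meet few boxes.

**Lemma 5.** *Let $A\subset\mathbb R^d$ be defined by $s$ non-strict polynomial inequalities of degree at most $D$, with $2\le D\le w/2$. If $h_d\ge3/8$ on $A\cap X$, then $A$ meets at most $(5w)^d(2D/w)^{3d/8}(2D)^s$ boxes.*

**Combining the lemmas.** The hypothesis gives $\|f-h_d\|_\infty\le1/4$. The function $T_d^2$ alternates between 1 and 0 at $2d+1$ points of $[-1,1]$, and two consecutive ones are at distance at most $1/d$. Since $f$ is an $M$-Lipschitz function of $\phi_0$, restricting it to the diagonal of $X$ gives $M\ge d/2$. Set
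$$\epsilon=\frac1{32M},\qquad j=\min\Big\{J,\Big\lceil\frac{4\log(32M)}{\log d}\Big\rceil\Big\}.$$
Then $j\le C\log M/\log d$. Since $K\le d\le 2M$, we also have $L\le C\log M$ in Lemma 3.

Cover $\zeta_j(X)$ with balls of radius $\epsilon$. If $j<J$, Lemma 4 with $\tau=d^{-1/4}$ shows that $e^{Cjd}$ balls suffice. If $j=J$, then $\zeta_j(X)\subset[-1,1]$ and $33M$ balls suffice.

Write $f=G\circ\zeta_j$, where $G$ is $M$-Lipschitz on the whole space. For each set $A$ of Lemma 3 and each ball center $y$ with $G(y)\ge3/4-1/32$, let
$$A_y=A\cap\{x:\|P_A(x)-y\|^2\le4\epsilon^2\}.$$
These sets cover the peaks. Indeed, at a peak $x$ we have $f(x)\ge3/4$, so any $A\ni x$ and any center within $\epsilon$ of $\zeta_j(x)$ qualify. Conversely, $\|\zeta_j-y\|\le3\epsilon$ on $A_y\cap X$. Hence $f\ge5/8$ and $h_d\ge3/8$ on this set.

There are at most $Q=e^{Cjd}M^{CKj}$ sets $A_y$. Each is defined by at most $4Kj$ inequalities of degree at most $D=(C\log M)^j$. If $D\le w/2$, Lemma 5 gives
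$$1\le Q\,5^d\,(2D/w)^{3d/8}\,d^{4Kj}.$$
Since $d\le M^2$, this implies $w\le2De^{Cj}M^{CKj/d}$. The latter bound is trivial if $D>w/2$. Taking $j$-th roots, we obtain in both cases
$$d^{1/j}\le C\,(\log M)\,M^{CK/d}.\tag{4}$$

If $\log M\le d/K$, then (4) gives $\log M\ge cd^{1/j}\ge cd^{1/J}$. This proves (2).

To prove (1), let $a=\log M/\log d$, so that $j\le\min\{J,Ca\}$. By (4),
$$\log d\le j\log(Ca\log d)+C\,\frac{jKa}{d}\log d .$$
Suppose that $a\le c_0\log d/\log\log d$, for a small absolute constant $c_0$. The first term on the right is then at most $\frac12\log d$, and so $ja\ge cd/K$. The two bounds on $j$ give $a\ge cd/(KJ)$ and $a\ge c\sqrt{d/K}$. This proves (1). ∎

### A.2 Proof of Lemma 1

**Reduction to exponentials.** Let $b=56/\epsilon$. Extend $\sigma|_{[-b,b]}$ by reflections to a $4b$-periodic, 1-Lipschitz function $\bar\sigma$. We have $|\sigma(t)-\bar\sigma(t)|\le2|t|\mathbf 1_{|t|>b}\le2t^2/b$. For $z\in B$, it follows that
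$$\|\sigma(g(z))-\bar\sigma(g(z))\|_{L^2}\le8\sqrt3/b\le\epsilon/4 .$$

Write $\bar\sigma(t)=\sum_{\nu\in\mathbb Z}a_\nu e^{i\xi_\nu t}$, with $\xi_\nu=\pi\nu/(2b)$. Parseval's identity for $\bar\sigma'$ gives $\sum_\nu\xi_\nu^2|a_\nu|^2\le1$. By Cauchy–Schwarz,
$$\sum_{\nu\ne0}|a_\nu|\le2b,\qquad\sum_{|\nu|>N}|a_\nu|\le b/\sqrt N .$$
Take $N=\lceil(4b/\epsilon)^2\rceil$, complexify $S$, and let $E_\nu(z)=Se^{i\xi_\nu g(z)}$. On $B$, the map $F$ is within $\epsilon/2$ of $\sum_{|\nu|\le N}a_\nu E_\nu$, and $E_0$ is constant. It suffices to approximate each other $E_\nu$ within $\eta=\epsilon/(4b)$, and to take the real part of the resulting sum.

**Each frequency is concentrated near few points.** Let $\rho=\sqrt{2\log(2/\eta^2)}$. Suppose that $z_1,\dots,z_r\in B$ satisfy $\|E_\nu(z_l)\|>\eta$ and are at mutual distances at least $\rho/|\xi_\nu|$. The unit vectors $e_l=e^{i\xi_\nu g(z_l)}$ have inner products
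$$\langle e_l,e_{l'}\rangle=e^{-\xi_\nu^2\|z_l-z_{l'}\|^2/2}\le\eta^2/2\qquad(l\neq l').$$
Their Gram matrix thus has operator norm at most $1+r\eta^2/2$, and
$$r\eta^2\le\sum_l\|Se_l\|^2\le\|S\|_2^2\,\Big\|\sum_le_le_l^*\Big\|_{\rm op}\le1+r\eta^2/2 .$$
Hence $r\le2/\eta^2$.

Choose a maximal such family for each $0<|\nu|\le N$, and let $\mathcal Y$ be their union together with 0. Then $|\mathcal Y|\le1+4N/\eta^2\le\epsilon^{-C}$. If $|\xi_\nu|\ell\ge\rho$, maximality shows that $\|E_\nu(z)\|\le\eta$ for every $z\in B$ with $\operatorname{dist}(z,\mathcal Y)\ge\ell$. We approximate these terms by zero.

**The other frequencies are nearly polynomial.** If $|\xi_\nu|\ell<\rho$, we use the polynomial
$$z\mapsto S\Big[e^{i\xi_\nu g(y)}\sum_{k<q}\frac{(i\xi_\nu g(z-y))^k}{k!}\Big].$$
For $\|z-y\|\le R\ell$, the variable $Z=\xi_\nu g(z-y)$ is a centered Gaussian with standard deviation at most $R\rho$. The error is therefore at most
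$$\frac{\|Z^q\|_{L^2}}{q!}\le\frac{(R\rho)^qq^{q/2}}{(q/e)^q}=\Big(\frac{eR\rho}{\sqrt q}\Big)^q .$$
For $q=\lceil e^4R^2\rho^2\rceil\le CR^2\log(1/\epsilon)$, this is at most $e^{-q}\le\eta$. ∎

### A.3 Proof of Lemma 2

For each $y\in\mathcal Y$, take the set $\{\|z-y\|^2\le\epsilon^2\}$, with the constant polynomial $F(y)$. This is valid because $F$ is 1-Lipschitz.

Next, consider $y\in\mathcal Y$ and a scale $\ell=2^{i-1}\epsilon\le1$, with $i\ge0$ an integer. Let $r=\lceil\log(2|\mathcal Y|)/\log(80/77)\rceil$ and
$$W(z)=\sum_{y'\in\mathcal Y,\ \|y'-y\|\le5\ell}\Big(1-\frac{\|z-y'\|^2}{81\ell^2}\Big)^r .$$
Take the set
$$U_{y,\ell}=\big\{z:\ \|z-y\|^2\le16\ell^2,\ \ W(z)\le(80/81)^r\big\}.$$

When $\|z-y\|\le4\ell$, every base in the sum lies in $[0,1]$. On $U_{y,\ell}$, each term is thus at most $(80/81)^r$, which gives $\|z-y'\|\ge\ell$. The points of $\mathcal Y$ omitted from the sum are also at distance at least $\ell$ from $z$. Lemma 1 with $R=4$ provides the polynomial.

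It remains to check that the sets cover $B$. Let $z\in B$ have $\delta=\operatorname{dist}(z,\mathcal Y)>\epsilon$. Since $0\in\mathcal Y$, we have $\delta\le2$, and one of the scales satisfies $2\ell\le\delta\le4\ell$. If $y$ is a nearest point of $\mathcal Y$, then $W(z)\le|\mathcal Y|(77/81)^r\le(80/81)^r$. Hence $z\in U_{y,\ell}$. We have used at most $C|\mathcal Y|\log(1/\epsilon)$ sets. ∎

### A.4 Proof of Lemma 3

Let $\epsilon'=\epsilon/(2Kj)=e^{-L}$. We construct by induction on $i\le j$ a cover on which $\zeta_i$ is within $2Ki\epsilon'$ of a polynomial. For $i=0$, we take $A=\mathbb R^d$, since $\zeta_0$ is affine.

Consider a set $A$ for $\zeta_{i-1}$, and write $P_A(x)=(u_k(x),z_k(x))_k$. We have $\|P_A\|\le2$ on $A\cap X$. For each $k$, choose $\bar u_k\in\epsilon'\mathbb Z\cap[-2,2]$, and a set $U_k$ given by Lemma 2 for $F_{ik}(\bar u_k,\cdot)$ at precision $\epsilon'$. Refine $A$ with the conditions
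$$(u_k(x)-\bar u_k)^2\le\epsilon'^2,\qquad z_k(x)\in U_k\qquad(k\le K),$$
and use the polynomial $\sum_kP_{U_k}(z_k(x))$.

There are at most $e^{CKL}$ choices, and the resulting sets cover $A\cap X$. Each adds at most $3K$ inequalities and multiplies degrees by at most $CL$. Since $F_i$ and the $F_{ik}$ are 1-Lipschitz, the error increases by at most $2K\epsilon'$. ∎

### A.5 Proof of Lemma 4

At most $4/\tau^2$ singular values of $S_i$ exceed $\tau/2$. The unit ball in the span of the corresponding right singular vectors has a $\tau/2$-net with at most $(5/\tau)^{4/\tau^2}$ points. Hence $S_i$ maps any ball of radius $r$ into this many balls of radius $\tau r$. The same holds for $F_i=S_i\Phi_i$, because $\Phi_i$ is 1-Lipschitz. We apply this $j$ times, starting from the unit ball, which contains $\zeta_0(X)$. ∎

### A.6 Proof of Lemma 5

We use the following form of the Milnor–Thom bound (Ben-Or, 1983, Theorem 2). A subset of $\mathbb R^m$ defined by $s$ polynomial inequalities of degree at most $D$, with $D\ge2$, has at most $D(2D-1)^{m+s-1}\le(2D)^{m+s}$ connected components.

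For each box meeting $A$, choose a face of smallest dimension which meets $A$, possibly the box itself. Its affine hull $V$ is obtained by fixing $k$ coordinates at zeros of $T_d$. On this face $h_d\le1-k/d$, so $k\le5d/8$. By minimality, $A$ misses the relative boundary of the face. Its relative interior therefore contains a whole connected component of $A\cap V$.

Distinct faces with the same hull have disjoint relative interiors, so each $V$ carries at most $(2D)^{d-k+s}$ chosen faces. There are $\binom dkd^k$ hulls of codimension $k$, and each face belongs to at most $2^k$ boxes. Since $d\le2w$, the number of boxes is at most
$$\sum_{k\le5d/8}\binom dk(4w)^k(2D)^{d-k+s}\le w^d\Big(\frac{2D}w\Big)^{3d/8}(2D)^s\sum_{k=0}^d\binom dk4^k .$$
The last sum equals $5^d$. ∎

## Appendix B. Proof of Theorem 2

Here $\sigma$ is the ReLU. We describe networks by recursions
$$\zeta_0=S_0\phi_0,\qquad\zeta_j=S_j\,\sigma(\langle g_j,\zeta_{j-1}\rangle),\qquad f=\zeta_J .\tag{5}$$
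Each $g_j$ is a finite-dimensional mixture of $K$ centered Gaussians with covariances at most $\mathrm{Id}$. Each $S_j$ has finite rank and, for $j\ge1$, acts on square-integrable functions of $g_j$.

Such a recursion defines a $K$-Gaussian network of cost at most $\prod_{j=0}^J\|S_j\|_2$. Indeed, let $\pi_j$ be the law of $S_{j-1}^{\mathsf T}g_j$. Identify $H_j$ with the square-integrable functions of this vector, which include the activations, and restrict $S_j$ to $H_j$. The restriction does not increase its norm.

### B.1 Proof of (b) and (c)

Let $\gamma$ be the standard Gaussian density on $\mathbb R$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Every smooth, compactly supported $\psi$ satisfies
$$\int\psi''(-b)\,\sigma(b+t)\,db=\psi(t).\tag{6}$$

**Lemma 6.** *Let $(b,g)$ be a standard Gaussian vector in $\mathbb R\times\mathbb R^r$, let $q\ge1$, and let $0<\tau\le(rq)^{-1/2}$. For each multi-index with $|\alpha|\le q$, there is a function $\theta_\alpha(b,g)$ with $\|\theta_\alpha\|_{L^2}\le(C/\tau)^q$ and*
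$$\big|\mathbb E[\theta_\alpha\,\sigma(b+\tau\langle g,y\rangle)]-y^\alpha\big|\le(C/\tau)^qe^{-1/(8r\tau^2)}\qquad\text{for all }y\in[-1,1]^r .$$

*Proof.* Let $k=|\alpha|$ and $\psi_k(t)=t^k\chi(t)$. Let $\mathrm{He}_\alpha$ be the monic Hermite polynomial, whose squared norm is $\alpha!\le k!$. The function
$$\theta_\alpha(b,g)=\frac{\psi_k''(-b)}{\gamma(b)}\,\frac{\mathrm{He}_\alpha(g)}{k!\,\tau^k}$$
satisfies the norm bound.

Put $t=\tau\langle g,y\rangle$, which has variance at most $r\tau^2$. By (6), the expectation equals $\mathbb E[\mathrm{He}_\alpha(g)\psi_k(t)]/(k!\tau^k)$. Gaussian integration by parts gives $\mathbb E[\mathrm{He}_\alpha(g)t^k]=k!\tau^ky^\alpha$. By Hölder's inequality, the error is at most $\tau^{-k}\|t^k\|_{L^4}\,\mathbb P(|t|>1)^{1/4}$. We conclude with $\|t^k\|_{L^4}\le(2kr\tau^2)^{k/2}\le2^{k/2}$ and $\mathbb P(|t|>1)\le2e^{-1/(2r\tau^2)}$. ∎

**Lemma 7.** *Let $h=\sum_{i\le m}\sum_{k=0}^na_{ik}T_k(t_i)$, where $n\ge2$, $\sum|a_{ik}|\le1$, and the $t_i$ are affine with $\|t_i\|_\infty\le1$. For $J\ge1$ and $0<\epsilon\le1/2$, a network (5) with $K=1$ satisfies $\|f-h\|_\infty\le\epsilon$ and $\log M\le CJn^{1/J}\log(dmnJ/\epsilon)$.*

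*Proof.* Let $q$ be the smallest power of 2 with $q\ge n^{1/J}$. For $0\le j<J$, let $y_j(x)$ list the values $T_k(t_i(x))$ with $i\le m$ and $0\le k\le\min\{n,q^j\}$. It has at most $r=m(n+1)$ coordinates, all in $[-1,1]$.

The identity $T_k=2T_{\lceil k/2\rceil}T_{\lfloor k/2\rfloor}-T_{k\bmod2}$ doubles the range of available indices. It doubles degrees, and turns a bound $\lambda\ge1$ on the sum of absolute coefficients into $3\lambda^2$. Apply it $\log_2q$ times. Each coordinate of $y_j$ is then a polynomial in $y_{j-1}$ of degree at most $q$, whose absolute coefficients sum to at most $3^q$. The same holds for $h$ as a polynomial in $y_{J-1}$.

Set $\zeta_j^\circ=(1,\tau y_j)$ for $j<J$, and $\zeta_J^\circ=h$. The affine map $\zeta_0^\circ$ equals $S_0\phi_0$ for an operator with $\|S_0\|_2^2\le(r+1)(d+1)$. With standard Gaussian $g_j$ and $\beta=(r+1)(C/\tau)^q$, Lemma 6 gives operators such that, on $X$,
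$$\|S_j\|_2\le\beta,\qquad\big\|S_j\sigma(\langle g_j,\zeta_{j-1}^\circ\rangle)-\zeta_j^\circ\big\|\le\beta e^{-1/(8r\tau^2)} .$$
Each step of (5) is $\beta$-Lipschitz, so the output error is at most $J\beta^Je^{-1/(8r\tau^2)}$.

Take $\tau=c_0\epsilon/(rqJ)$. Then $1/(8r\tau^2)\ge qJ/(8\tau)$, whereas $\log(J\beta^J/\epsilon)\le CqJ\log(1/\tau)$. The error is thus at most $\epsilon$ if the absolute constant $c_0$ is small enough. Finally, $M\le\|S_0\|_2\beta^J$ and $q\le2n^{1/J}$. ∎

Since $T_d^2=(T_0+T_{2d})/2$, Lemma 7 applies to $h_d$ with $m=d$, $n=2d$ and $\epsilon=1/16$. This proves (b).

The Chebyshev coefficients of the ReLU on $[-1,1]$ are $O(k^{-2})$. They are absolutely summable, and truncating at degree $n=\lceil C/\epsilon\rceil$ gives an error at most $\epsilon/2$. After rescaling by a constant, Lemma 7 with $J=\lceil\log_2n\rceil$ proves (c).

### B.2 Proof of (a)

For $K=1$, we use (b) at depth $\min\{J,2\}$. Suppose now that $K\ge2$. Write
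$$f_d^\star(x)=\sum_la_l\,\sigma(\langle v_l,(1,x)\rangle),\qquad\sum_l|a_l|\le Cd^4,$$
where each $v_l\in[-1,1]^{d+1}$ is supported on the constant coordinate and at most one input coordinate.

Let $J'=\min\{J,\lceil\sqrt{d/K}\rceil\}$. Split the input coordinates into $(K-1)J'$ groups, possibly empty, of size at most $r=\lceil d/((K-1)J')\rceil$. Assign $K-1$ groups to each of $J'$ layers. Assign each $v_l$ to the group of its input coordinate, or to any group if it has none.

The state after layer $j$ is $(1,x,s_j(x))\in\mathbb R^{d+2}$, with $s_0=0$. Let $g_j$ be the uniform mixture of $\mathcal N(0,\mathrm{Id}_{d+2})$ and of $K-1$ other standard Gaussians, each supported on the constant coordinate and one group of this layer. Its law is symmetric, and its covariance satisfies $\Sigma\succeq\mathrm{Id}/K$. Hence
$$2\,\mathbb E\big[\Sigma^{-1}g_j\,\sigma(\langle g_j,\zeta\rangle)\big]=\zeta .$$
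The state is therefore copied exactly by an operator of Hilbert–Schmidt norm at most $2\sqrt{K(d+2)}$.

For $v_l$ assigned to layer $j$, let $E_l$ be the event that the last coordinate of $g_j$ is zero and that each other coordinate is within $\delta=c\,d^{-5}$ of that of $v_l$. Then $\mathbb P(E_l)\ge(c\delta)^{r+1}/K$. On $E_l$, the activation is within $(d+1)\delta$ of $\sigma(\langle v_l,(1,x)\rangle)$. Summing over the neurons assigned to the layer, set
$$\theta_j=\sum_la_l\,\mathbf 1_{E_l}/\mathbb P(E_l),\qquad\text{so that}\qquad\|\theta_j\|_{L^2}\le\beta=d^{Cr}.$$

Layer $j$ copies the state and adds $\beta^{-1}\mathbb E[\theta_j\,\sigma(\langle g_j,\zeta_{j-1}\rangle)]$ to its last coordinate. This increases the norm of its operator by at most 1. The output is $\beta s_{J'}$. Its error is at most $(d+1)\delta\sum_l|a_l|\le1/8$, and its cost is at most
$$(d+1)\big(2\sqrt{K(d+2)}+1\big)^{J'}\beta\le d^{C(J'+r)}.$$
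Finally, $J'+r\le C(\sqrt{d/K}+d/(KJ))$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Proof outline

The sets of Lemma 2 may overlap, which prevents us from adding integrals over them. We replace them with a partition, at the price of a small exceptional set. Inequalities may now be strict or non-strict.

**Lemma 8.** *In the setting of Lemma 1, let $E$ be a finite-dimensional subspace and $\nu$ a finite measure on $B\cap E$. There is a partition of $E$ into at most $\epsilon^{-C}$ sets $U$, each defined by at most $C\log(1/\epsilon)$ affine inequalities, and there are polynomials $P_U$ of degree at most $C\log^2(1/\epsilon)$, such that $\|F-P_U\|\le\epsilon$ on each $U$, outside a set of total measure at most $\epsilon\,\nu(E)$.*

Let $\mathcal A$ be the class of subsets of $X$ defined by at most $\log^2n$ polynomial inequalities of degree at most $(\log n)^{4J}$. The target is nearly orthogonal to all small partitions from this class.

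**Lemma 9.** *Under the assumptions of Theorem 3, there is a one-hidden-layer ReLU network $f^\star$, of the stated size and cost, with $\|f^\star\|_{L^1(\mu)}\ge1/6$ and $\|f^\star\|_{L^2(\mu)}\le4$, such that*
$$\sum_A\Big|\int_Af^\star\,d\mu\Big|\le5n^{-1/8}$$
*for every partition of $X$ into at most $n^{d/2}$ sets $A\in\mathcal A$.*

Suppose that $\|f-f^\star\|_{L^2(\mu)}\le1/100$. Then $M\ge\|f\|_\infty\ge1/10$. Let $\epsilon'=10^{-5}/(KJM)$ and $L=\log(1/\epsilon')$.

We repeat the induction of Appendix A.4 with partitions. At step $i$, the piecewise polynomial approximation $(u_k,z_k)_k$ of $\zeta_{i-1}$ takes values in a finite-dimensional space. Its error is at most $2K(i-1)\epsilon'$ on a good set $\Gamma$, where its norm is thus at most 2. Partition $\mathbb R$ into intervals of length $\epsilon'$ covering $[-2,2]$, and two rays on which we use the zero polynomial. For each $k$ and each interval, with endpoint $\bar u$, apply Lemma 8 to $F_{ik}(\bar u,\cdot)$ at precision $\epsilon'$. The measure $\nu$ is the image under $z_k$ of $\mu$, restricted to the points of $\Gamma$ where $u_k$ lies in this interval. This step removes a measure at most $K\epsilon'$ from $\Gamma$, and adds at most $2K\epsilon'$ to the error.

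We obtain a piecewise polynomial $\tilde f$ with $|f-\tilde f|\le2\cdot10^{-5}$ outside a set of measure $10^{-4}$. Split each cell according to the sign $\varsigma\in\{-1,1\}$ of $\tilde f$. This gives at most $e^{CKJL}$ cells, each defined by at most $CKJL$ inequalities of degree at most $(CL)^{2J}$.

Suppose that $L\le c_0d\log n/(KJ)$, for a small absolute constant $c_0$. Since $d\le\log n$, Lemma 9 applies to this partition. For large $n$, the negative part of $\varsigma f^\star$ then satisfies
$$\int(\varsigma f^\star)_-\,d\mu=\frac12\Big(\|f^\star\|_{L^1}-\int\varsigma f^\star\,d\mu\Big)\ge\frac1{15}.$$
By Cauchy–Schwarz, the exceptional set contributes at most $4/100$ to this integral. Since $|f^\star-\tilde f|\ge(\varsigma f^\star)_-$, we get
$$\|f-f^\star\|_{L^1(\mu)}\ge\frac1{15}-\frac4{100}-2\cdot10^{-5}>\frac1{100},$$
a contradiction. Hence $L>c_0d\log n/(KJ)$, which is the claimed bound. ∎

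### C.2 Proof of Lemma 8

We combine a random projection (Johnson and Lindenstrauss, 1984) with a Whitney decomposition. Enlarge $E$ so that it contains $\mathcal Y$. Let $\Pi:E\to\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. For each $v$, chi-squared concentration shows that
$$\tfrac12\|v\|\le\|\Pi v\|\le2\|v\|$$
fails with probability at most $2e^{-cm}$. Call $z\in B\cap E$ good if this holds for all $v=z-y$ with $y\in\mathcal Y$. With $m=\lceil C\log(1/\epsilon)\rceil$, we can fix $\Pi$ so that the other points have measure at most $\epsilon\nu(E)$.

Good points satisfy $\|\Pi z\|\le4$. Start from the cube $[-8,8)^m$, and partition its complement into $2m$ polyhedra, on which we use the zero polynomial. Recursively split a cube of side $a$ into its $2^m$ dyadic children if $a>\epsilon/(8\sqrt m)$ and if it lies within $\ell^\infty$ distance $a$ of $\Pi\mathcal Y$. At most $4^m|\mathcal Y|$ cubes are split at each level, so there are at most $\epsilon^{-C}$ leaves. The sets $U$ are the preimages under $\Pi$ of the leaves and of the outer polyhedra.

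Consider a leaf of side $a$. The root is split, so this leaf has a parent which was split. Hence some $y\in\mathcal Y$ has $\Pi y$ within $\ell^\infty$ distance $4a$ of all points of the leaf. Every good $z$ mapped into it satisfies $\|z-y\|\le8a\sqrt m$. If $a\le\epsilon/(8\sqrt m)$, we use the constant $F(y)$. Otherwise the leaf is at distance more than $a$ from $\Pi\mathcal Y$, so $\operatorname{dist}(z,\mathcal Y)\ge a/2$. Lemma 1 then applies with $\ell=a/2$ and $R=16\sqrt m$. ∎

### C.3 Proof of Lemma 9

Let $\psi$ be the 2-periodic function equal to $1-2|t|$ on $[-1,1]$. Draw independently $v_l$ uniform in $\{1,\dots,n\}^d$ and $b_l$ uniform in $[0,2]$, and set
$$f^\star(x)=\frac1{\sqrt n}\sum_{l=1}^n\psi(\langle v_l,x\rangle+b_l).$$
Each term has $O(dn)$ breakpoints on $X$, which gives the size and cost bounds.

**Norms.** For fixed $x$, the terms are independent and uniform on $[-1,1]$. Thus $\mathbb Ef^\star(x)^2=1/3$ and $\mathbb Ef^\star(x)^4\le1/3$, and Hölder's inequality gives $\mathbb E|f^\star(x)|\ge1/3$. By the Paley–Zygmund inequality, $\|f^\star\|_{L^1}\ge1/6$ with probability at least $1/12$. By Markov's inequality, $\|f^\star\|_{L^2}>4$ with probability at most $1/48$. Both norm bounds therefore hold with probability at least $1/16$.

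**One set.** For a fixed $A$, the variables $Y_l=\int_A\psi(\langle v_l,x\rangle+b_l)\,d\mu$ are independent, centered, and bounded by $\mu(A)$. Let $\hat\psi_k$ be the Fourier coefficients of $\psi$. For each $k\ne0$, the $n^d$ functions $e^{i\pi k\langle v,x\rangle}$ are orthonormal in $L^2(\mu)$. Averaging over $b_l$ and applying Bessel's inequality gives
$$\mathbb EY_l^2=\sum_{k\ne0}|\hat\psi_k|^2\,\mathbb E_v\Big|\int_Ae^{i\pi k\langle v,x\rangle}d\mu\Big|^2\le\mu(A)\,n^{-d}.$$
Let $u=n^{1/4}$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
$$\Big|\int_Af^\star\,d\mu\Big|\le\sqrt{2u\,\mu(A)\,n^{-d}}+\frac{u\,\mu(A)}{\sqrt n}.\tag{7}$$

**All sets.** We use two facts from Dudley (1978). The sets $\{p>0\}$, for $p$ in a vector space of dimension $V$, form a class of VC dimension at most $V$, as do their complements. Such a class has, for $\eta\le1/2$, an $\eta$-net in $L^1(\mu)$ of size at most $\eta^{-CV}$.

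Take $\eta=n^{-d-1}$, and approximate each inequality at precision $\eta/\log^2n$. Then $\mathcal A$ has an $\eta$-net whose cardinality has logarithm at most
$$C(\log n)^4\big(2(\log n)^{4J}\big)^d\le u-5,$$
by the assumption on $Jd$. Thus (7) holds on the whole net, except with probability $2e^{-5}<1/16$. We fix a realization for which it does, and for which the norm bounds hold.

Consider a partition into $Q\le n^{d/2}$ sets of $\mathcal A$, and replace each set by its neighbor in the net. The measures of these neighbors sum to at most 2. Using $\|f^\star\|_\infty\le\sqrt n$, (7) and Cauchy–Schwarz,
$$\sum_A\Big|\int_Af^\star\,d\mu\Big|\le\sqrt{4uQn^{-d}}+\frac{2u}{\sqrt n}+Q\eta\sqrt n\le5n^{-1/8}.\qquad∎$$

## Appendix D. Proof of Theorem 4

Extend $h$ to $\mathbb R^d$ by composing it with the projection onto $X$. Let $\tau=\epsilon/(2\sqrt d)$ and $\xi=\lambda\sqrt d/\epsilon$. Let $\pi_1$ be the law of $\sqrt{d+1}\,(b,\tau g)$, where $(b,g)$ is a standard Gaussian vector. Then $\|C_1\|_{\rm op}=d+1$ and $\phi_1(x)=\sigma(b+\tau\langle g,x\rangle)$.

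Set $\psi(t)=\chi(t)e^{i\xi t/\tau}$, and define $(V_1v)(g)=\int v(b,g)\,\psi''(-b)\,db$. By Cauchy–Schwarz, $\|V_1\|_{\rm op}\le C(\xi/\tau)^2$. By (6), $V_1\phi_1(x)=\psi(\tau\langle g,x\rangle)$. Its $L^2$ distance to $e^{i\xi\langle g,x\rangle}$ is at most $\mathbb P(|\tau\langle g,x\rangle|>1)^{1/2}\le\tau\sqrt d=\epsilon/2$.

The second operator follows the idea of anti-Wick quantization (Berezin, 1971). Let $V_2$ multiply a function of $g$ by the square root of the Gaussian density, apply the unitary Fourier transform, and multiply by $h(\cdot/\xi)$. It is a contraction. Its first two steps send $e^{i\xi\langle g,x\rangle}$ to a function whose squared modulus is the density of $\mathcal N(\xi x,\mathrm{Id}/4)$. Therefore
$$\big\|V_2e^{i\xi\langle g,x\rangle}\big\|=\Big(\mathbb E\,h\big(x+\tfrac g{2\xi}\big)^2\Big)^{1/2},$$
which is within $\lambda\sqrt d/(2\xi)=\epsilon/2$ of $h(x)$.

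Let $V=V_2V_1$ and $C_2=\operatorname{Re}(V^*V)$. Take $\pi_2=\mathcal N(0,C_2)$, and let $\theta$ be the constant function $\sqrt{2\pi}$. Since $\langle w,\phi_1(x)\rangle$ is a centered Gaussian of variance $\|V\phi_1(x)\|^2$,
$$f(x)=\sqrt{2\pi}\;\mathbb E_{w\sim\pi_2}\,\sigma(\langle w,\phi_1(x)\rangle)=\|V\phi_1(x)\| .$$
This is within $\epsilon$ of $h(x)$, and $\|C_2\|_{\rm op}^{1/2}\le C(\xi/\tau)^2\le C\lambda^2d^2\epsilon^{-4}$. ∎

## References

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.

M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.

F. A. Berezin. Wick and anti-Wick operator symbols. *Mathematics of the USSR-Sbornik*, 1971.

B. Carl and I. Stephani. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.

Z. Chen. Neural Hilbert ladders: multi-layer neural networks in function space. *JMLR*, 25, 2024.

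A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

A. Dubreuil, A. Valente, M. Beiran, F. Mastrogiuseppe, and S. Ostojic. The role of population structure in computations through neural dynamics. *Nature Neuroscience*, 2022.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

W. E and S. Wojtowytsch. Kolmogorov width decay and poor approximators in machine learning. *Research in the Mathematical Sciences*, 2021.

M. Giordano, K. Ray, and J. Schmidt-Hieber. On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764, 2022.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

F. Guth, B. Ménard, G. Rochette, and S. Mallat. A rainbow in deep network black boxes. *JMLR*, 25, 2024.

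W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

M. Mohammadigohari and P. Sang. Gaussian kernel ladders: cumulative depth, adaptive selection, and finite realization. arXiv:2612.42374, 2026.

B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.

S. Parkinson, G. Ongie, R. Willett, O. Shamir, and N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.

Y. Ren, Z. Wang, and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

D. Schröder, D. Dmitriev, H. Cui, and B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999, 2024.

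G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
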